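# Paying for One's Best Crowd: The Exact Cost of Learning Source Similarity Online

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a user who predicts the labels of its own data stream and may buy samples from other Markovian sources of unknown similarity. The algorithm of Liu and Liu (2016) spends $O(T^z)$ on redundant samples in $T$ rounds, and its error guarantee deteriorates as $z$ decreases. We determine the exact trade-off between cost and accuracy, against a more demanding benchmark. We first compute, up to an additive constant, the cumulative error of an oracle that knows all similarities and gets all data for free. We then show that not knowing the similarities adds $\Theta(\log\log T)$ to this error in the worst case. Finally, we give an algorithm whose regret against the oracle is bounded on every instance, and which buys in expectation at most $(1/I_i+o(1))\log\log T$ samples from each dissimilar source $i$. Here $I_i$ is the value of a Markov decision process that times the purchases. Any algorithm whose regret is always bounded needs this many samples, for almost every label distribution of the user. Allowing regret $(\log T)^a$, with $0\le a<1$, multiplies the optimal cost by exactly $1-a$.

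## Introduction

When data arrive slowly, a learner can gain by pooling its samples with those of similar sources. Crammer, Kearns and Wortman [7] showed how to select such sources when the similarities are known. Later work treats unknown similarities with samples collected in advance; see [3] for high-dimensional means and [4] for the statistical cost of adaptation. If samples must be bought as they are generated, a further difficulty appears. A useful source that is dropped by mistake stays dropped unless the learner pays to examine it again.

The work closest to ours is that of Liu and Liu [14], who posed this problem for Markovian sources. They bound the error of a crowd $S$ at time $t$ by a quantity $\mathcal U_S(t)$, whose minimizer $k^*(t)$ is the *best crowd*. Their main result (Theorems 6 and 7 of [14]) gives, for each $0<z<1$, an algorithm with

$$
\text{error}\le \mathcal U_{k^*(t)}(t)+O\Big(\sqrt{\tfrac{\log t}{t^z}}\Big)+O\Big(\tfrac{\log t}{t^{2/3}}\Big),\qquad \text{expected redundant cost}=O(t^z). \tag{1}
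$$

The error bound holds in exploitation rounds, with probability $1-O(t^{-2})$.

Two later studies also choose sources adaptively. Asadi et al. [1] identify the agents that share a given mean at a fixed confidence level, in a model where one query returns an agent's entire running average. Cohen, Meir and Weinberger [6] divide a fixed budget among Gaussian sources, and give conditions for matching an oracle risk up to constant and logarithmic factors. Both use IID data, and neither determines how much must be spent on dissimilar sources to keep pace with an oracle over time.

In this paper we answer that question. Our results go beyond (1) in three ways:

1. The benchmark is the actual cumulative error of an oracle, and we match it up to an additive constant on every instance.
2. The redundant cost falls from $T^z$ to $\log\log T$.
3. A lower bound matches this cost including its leading constant, for every regret exponent $a\in[0,1)$.

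The result has the form of the Lai–Robbins law [13] with one more logarithm. The reason is that lacking a useful source in round $t$ adds only about $1/t$ to the error, so a mistake probability slightly below $1/\log t$ is affordable.

Several of our tools are borrowed. The sequential test is a mixture martingale in the style of Robbins [17]. Choosing observations for their information goes back to Chernoff [5]; see [15] for controlled Markov observations and [11] for two-sample tests. Karthik and Sundaresan [12] treat the observation delays of restless chains as a decision process. Iterated-logarithm thresholds and overheads are known in model selection [10, 18, 19]. Our lower bounds use change of measure [13, 8], the van Trees argument [9], and the almost-everywhere viewpoint of [16, 2].

We begin with complete information, then remove knowledge of the similarities, and then charge for data. All proofs are in the Appendices.

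## Problem Formulation

### Learning from purchased data

The sources are $\mathcal D=\{1,\dots,K\}$, and the user owns source 1. In round $t$, source $i$ produces a feature $x_i(t)\in\mathcal X$ and a label $y_i(t)\in\mathcal Y$. Both sets are finite, $|\mathcal Y|\ge2$, and we rescale so that $\mathcal Y\subset[0,1]$.

The feature processes are independent, irreducible and aperiodic Markov chains. They have transition matrices $P^i$, stationary laws $\pi^i$ and arbitrary initial laws. Given all features, the labels are independent and $y_i(t)\sim Q^i_{x_i(t)}$. (The variant $y_i(t)=x_i(t+1)$ mentioned in [14] is therefore not covered.) Let $m_i(x)$ and $\sigma_i^2(x)$ be the mean and variance of $Q^i_x$, and put $m=m_1$.

In round $t$ the user chooses a set $A_t\ni1$, using its past observations and a random seed. It sees $x_1(t)$, predicts $\hat y_t\in[0,1]$, and then receives $(x_i(t),y_i(t))$ for $i\in A_t$. Each sample from another source costs $c$. Samples that are not bought are lost.

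Let $n_{i,x}(t)$ count the samples of source $i$ with feature $x$ received before round $t$, and let $n_{i,x,y}(t)$ count those with label $y$. Put $\hat Q^i_{x,y}(t)=n_{i,x,y}(t)/n_{i,x}(t)$, taken to be uniform if $n_{i,x}(t)=0$. For a crowd $S$, let $f_{S,t}(x)$ be the average label with feature $x$ received from $S$ before round $t$, or $0$ if there is none.

We use squared loss. The stationary error of a predictor $f$ is
$$r_1(f)=r_1(m)+\sum_x\pi^1_x\,(f(x)-m(x))^2,$$
where $r_1(m)=\sum_x\pi_x^1\sigma_1^2(x)$ is the Bayes error.

### Similarity and redundant cost

Following [14], set
$$
\Delta_i=\max_{x,y}|Q^i_{x,y}-Q^1_{x,y}|,\qquad s_i=1-\Delta_i^2,
$$
and let $G=\{i:s_i=1\}$. For a hypothesis class $\mathcal F$, the bound in (1) is
$$
\mathcal U_S(t)=4\min_{f\in\mathcal F}r_1(f)+6\beta_2+6\beta_1\frac{\sum_{i\in S}(1-s_i)}{|S|}+\rho_S(t)+\beta_3\sqrt{\frac{\log(|S|t)}{|S|t}}, \tag{2}
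$$
where $\beta_1,\beta_3>0$, $\beta_2\ge0$, and $\rho_S(t)\ge0$ decays geometrically.

In (2), a set not contained in $G$ pays a positive constant. A proper subset of $G$ pays an extra term of order $\sqrt{\log t/t}$. Hence $k^*(t)=G$ for all large $t$. The cost measure of [14] counts purchases outside $k^*(t)$, so it differs by a bounded amount from
$$
R_c(T)=c\sum_{i\notin G}N_i(T),\qquad N_i(T)=\sum_{t\le T}\mathbf 1\{i\in A_t\}.
$$

Throughout, $\mathrm{LL}(t)=\log\log(t+16)>1$. Constants $C,C_1,C_2$ depend only on $K$, $\mathcal X$, $\mathcal Y$ and the matrices $P^i$. **They do not depend on the label kernels or the similarities.** Constants $C'$ may depend on the whole instance and on parameters fixed in a proof. Both $C$ and $C'$ may change from line to line.

## The Benchmark with Complete Information

The user's own data already give error $r_1(m)+O(\log t/t)$ with high probability, which is eventually below (2). To see the value of a crowd we therefore need a sharper benchmark. Define
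$$
S_t=\{i:1-s_i\le1/t\},\qquad V(S)=\sum_x\frac{\pi^1_x\,\sigma_1^2(x)}{\sum_{i\in S}\pi^i_x},\qquad \Phi(T)=\sum_{t\le T}\frac{V(S_t)}{t}.
$$
The *oracle* receives all data and predicts with $f_{S_t,t}$. The *regret* of an algorithm is its cumulative loss in excess of the Bayes loss, minus $\Phi(T)$:
$$
R(T)=\sum_{t\le T}\mathbb E\big(\hat y_t-m(x_1(t))\big)^2-\Phi(T).
$$

**Theorem 1.** *The oracle satisfies $|R(T)|\le C$ for all $T$. So does its add-one version, which adds one fictitious occurrence of each label to each feature.*

Thus $R(T)$ is the loss relative to the oracle, up to a constant. On a fixed instance $\Phi(T)=V(G)\log T+O(1)$. If the stationary laws agree, then $V(G)=V(\{1\})/|G|$. The next proposition shows that this benchmark is demanding.

**Proposition 2.** *(i) For every $\beta>0$,*
$$
\Phi(T)\le\sum_{t\le T}\min_{S\ni1}\Big\{\beta\,\frac{\sum_{i\in S}(1-s_i)}{|S|}+\frac{V(S)}t\Big\}+\frac{K^2|\mathcal X|^2}{\beta}.
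$$
*(ii) Fix the chains, a set $G\ni1$ and the kernels $(Q^i)_{i\notin G}$, and let the sources in $G$ share a kernel $q$. Every algorithm, even with all data, has $\inf_TR(T)>-\infty$ for Lebesgue-almost every $q$.*

## The Price of Unknown Similarity

We now estimate the crowd. Let $\hat S_t$ consist of source 1 and every source $i$ that was bought in all rounds of $[t/2,t)$ and satisfies
$$
|\hat Q^i_{x,y}(t)-\hat Q^1_{x,y}(t)|\le2\sqrt{t\,\mathrm{LL}(t)}\,\Big(\frac1{n_{i,x}(t)}+\frac1{n_{1,x}(t)}\Big)\quad\text{for all }x,y, \tag{3}
$$
where $1/0=\infty$. The user predicts with $f_t=f_{\hat S_t,t}$.

**Theorem 3.** *(i) With all data available, this rule satisfies, for all $T$,*
$$
R(T)\le C+C\sum_{i\notin G}\mathrm{LL}\big(\min\{T,\Delta_i^{-2}\}\big).
$$
*(ii) Let $K=2$, $|\mathcal X|=1$ and $\mathcal Y=\{0,1\}$. For all sufficiently large $T$, every algorithm has an instance with $R(T)\ge\frac1{3000}\log\log T$.*

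So the regret is bounded on each instance. It is $O(\log\log T)$ uniformly over all similarities, including those for which $S_t$ keeps changing up to time $T$. This order cannot be improved in general.

## A Cost-optimal Algorithm

### Information per purchase

A label of source $i$ with feature $x$ carries information $g_i(x)=\mathrm{KL}(Q^i_x\|Q^1_x)$ against the hypothesis $Q^i=Q^1$. The user cannot choose the feature, but it can choose how long to wait before buying again. If $g_i$ is finite, put $v_0=0$ and
$$
v_{n+1}(x)=\sup_{d\ge1}\sum_{x'}\big((P^i)^d\big)_{x,x'}\big(g_i(x')+v_n(x')\big),\qquad I_i=\lim_{n\to\infty}\frac{v_n(x)}n. \tag{4}
$$
If $g_i(x)=\infty$ for some $x$, put $I_i=\infty$ and $1/I_i=0$.

**Proposition 4.** *The limit in (4) exists and does not depend on $x$. It is at least $\sum_x\pi^i_xg_i(x)$, which is positive for $i\notin G$. Equality holds for IID features, while for two-state chains the ratio can be arbitrarily large.*

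### The algorithm

Fix $a\in[0,1)$ and set
$$b(t)=(1-a)\,\mathrm{LL}(t)+3\log\mathrm{LL}(t).$$
The algorithm, `Timed-Probing`, knows neither the chains, the kernels nor the horizon. It treats each source $i\ne1$ separately, with two components.

**Probing.** Certain purchases are designated as *probes*. They come in blocks $j=1,2,\dots$. With $H_j=\lceil j^{1/7}\rceil$, block $j$ runs as follows.

1. Probe in $j$ consecutive rounds. From these probes and the user's samples in the same rounds, form add-one estimates $\tilde P,\tilde Q^i,\tilde Q^1$ of $P^i,Q^i,Q^1$. Set $\tilde g(x)=\mathrm{KL}(\tilde Q^i_x\|\tilde Q^1_x)$.
2. A *plan* makes $H_j$ probes. It picks each delay since the previous probe from $\{1,\dots,H_j\}$, as a function of the last probed feature and the number of probes left. By backward induction, find a plan that maximizes the expected sum of $\tilde g$ under $\tilde P$ from every starting feature.
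3. Run this plan $j$ times in succession.

Block $j$ thus has $\ell_j=j(1+H_j)$ probes.

**Testing.** The evidence against source $i$ at the start of round $u$ is
$$
Z_i(u)=\sum_{\text{earlier probes }(x,y)}\log\frac{(k_{x,y}+1)/(k_x+|\mathcal Y|)}{\hat Q^1_{x,y}(u)+2u^{-1/3}} .
$$
In each term, $k_x$ and $k_{x,y}$ count the probes of $i$ preceding that probe which had feature $x$ and value $(x,y)$, respectively.

> **Algorithm 1** `Timed-Probing`
>
> In each round $u=1,2,\dots$:
> 1. For each $i\ne1$ with no block in progress, whether suspended or not, compute $Z_i(u)$. If $Z_i(u)\ge b(2u)$, *suspend* $i$ for rounds $u,\dots,2u$. Otherwise start its next block in this round.
> 2. Buy from each source that is not suspended, and from each source whose block calls for a probe.
> 3. Predict $f_u(x_1(u))$, with the crowd selected by (3).

A source is retested while its suspension is still running. This leaves time for well-spaced probes before purchases in every round would resume.

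### Performance of `Timed-Probing`

**Theorem 5.** *`Timed-Probing` has the following guarantees.*

- *For every instance and every $T\ge2$,*
$$
R(T)\le C(\log T)^a+C\sum_{i\notin G}\mathrm{LL}\big(\min\{T,\Delta_i^{-2}\}\big).
$$
- *On every fixed instance, $\mathbb E(\hat y_t-m(x_1(t)))^2\le(V(G)+o(1))/t$.*
- *In every round $t\ge2$, with probability at least $1-C/t^2$,*
$$r_1(f_t)-r_1(m)\le\|f_t-m\|_\infty^2\le C\log t/t.$$

Notes on the bound:

- With $a=0$ we recover Theorem 3(i), although data are no longer free.
- The third bound puts $r_1(f_t)$ below $\mathcal U_{k^*(t)}(t)$ itself for large $t$. Both extra terms in (1) disappear, and no rounds are excluded.
- If the predictor must belong to $\mathcal F$, one can project $f_t$ onto $\mathcal F$ using the weights $n_{1,x}(t)$. The error is then at most $4\min_{\mathcal F}r_1+C\log t/t$, which is again eventually below (2).

### Cost analysis

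The following two theorems are our main result.

**Theorem 6.** *On every instance, `Timed-Probing` satisfies*
$$
\limsup_{T\to\infty}\frac{\mathbb E N_i(T)}{\log\log T}\le\frac{1-a}{I_i}\qquad\text{for all }i\notin G.
$$

**Theorem 7.** *Fix the chains and $a\in[0,1)$. Suppose that an algorithm, which may know the chains, satisfies $R(T)\le O((\log T)^{a+\epsilon})$ for every $\epsilon>0$ and every choice of kernels. Fix $G\ni1$ and $(Q^i)_{i\notin G}$, and let the sources in $G$ share a kernel $q$. Then for Lebesgue-almost every $q$,*
$$
\liminf_{T\to\infty}\frac{\mathbb E N_i(T)}{\log\log T}\ge\frac{1-a}{I_i}\qquad\text{for all }i\notin G.
$$

Notes on the bounds:

- The optimal expected redundant cost for regret $(\log T)^a$ is therefore
$$
\mathbb E R_c(T)=\Big((1-a)\sum_{i\notin G}\frac c{I_i}+o(1)\Big)\log\log T .
$$
- The constants in the hypothesis of Theorem 7 may depend on the instance. The null set allows for algorithms that simply guess a particular $q$.
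- By Proposition 4, the optimal cost can be arbitrarily smaller than the stationary information $\sum_x\pi^i_xg_i(x)$ would suggest. Markov dependence, which enters (2) as a penalty, here helps the buyer.

## Conclusion

We determined what a user must spend on dissimilar sources in order to predict as well as its best crowd. Bounded regret costs $\sum_{i\notin G}(c/I_i)\log\log T$ to first order. The same algorithm has worst-case regret of the optimal order $\log\log T$. As in [14], the cost statements concern a fixed instance as $T$ grows. We have not optimized how the regret constants depend on the number of sources, the alphabets or the chains.

# Appendices

## Notation and standard facts

Let $\mathcal H_t$ be generated by the seed and all samples through round $t$, bought or not. Let $\mathcal G_t$ be generated by $\mathcal H_t$ and all features, past and future. Then $A_t$ is $\mathcal H_{t-1}$-measurable. Given $\mathcal G_{t-1}$, the labels of round $t$ are independent with laws $Q^i_{x_i(t)}$.

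We use the Azuma–Hoeffding inequality and Ville's inequality. The latter says that a nonnegative supermartingale started at 1 ever reaches $e^s$ with probability at most $e^{-s}$. We also use the data-processing bound
$$
\mathrm{KL}(\mathbb P\|\mathbb P')\ge\mathbb P(\omega)\log\frac1{\mathbb P'(\omega)}-\log2\quad\text{for every event }\omega. \tag{5}
$$

Let $F_t$ be the event that, for all $i$ and $x$, the numbers of visits of chain $i$ to $x$ during $[1,t)$ and $[t/2,t)$ are within $t^{2/3}$ of $\pi^i_xt$ and $\pi^i_xt/2$, respectively. The function $\phi=\sum_{k\ge0}(P^i)^k(\mathbf 1_x-\pi^i_x)$ is bounded and solves $\phi-P^i\phi=\mathbf 1_x-\pi^i_x$. So each centered visit count is a martingale with bounded increments, plus a bounded term. Azuma–Hoeffding gives
$$
\mathbb P(F_t^c)\le Ce^{-t^{1/3}/C}.
$$
Centered transition and label counts are also martingales with bounded increments. Hence the empirical or add-one estimates of $P^i$ and $Q^i$ from $n$ consecutive samples satisfy, for any initial state,
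$$
\mathbb P\big(\text{some entry has error above }(n+1)^{-1/3}\big)\le Ce^{-n^{1/3}/C}. \tag{6}
$$

Finally, put
$$\xi_t=t^{-1/2}\max_{i,x,y}\big|n_{i,x,y}(t)-Q^i_{x,y}\,n_{i,x}(t)\big|,\qquad \psi(p)=p\log(e/p).$$
For any algorithm, Azuma–Hoeffding gives the first bound below. Integrating $\min\{\mathbb P(\omega),Ce^{-2s}\}$ over $s\ge0$ gives the second:
$$
\mathbb P(\xi_t^2>s)\le Ce^{-2s},\qquad \mathbb E[\xi_t^2\mathbf 1_\omega]\le C\psi(\mathbb P(\omega)). \tag{7}
$$
Whenever we use $F_t$ we take $t\ge C$. Earlier rounds are absorbed in the constants.

## Proof of Theorem 1

We prove a version that allows missing data.

**Lemma 8.** *For any purchasing rule, let $p_u=\max_{i\in S_u}\mathbb P(i\notin A_u)$. Let $f$ be $f_{S_t,t}$ or its add-one version. There are $\varepsilon_t\ge0$ with $\sum_t\varepsilon_t\le C$, and with $\varepsilon_t=o(1/t)$ on each instance, such that*
$$
\mathbb E\big(f(x_1(t))-m(x_1(t))\big)^2\le\frac{V(S_t)}t+\varepsilon_t+\frac C{t^2}\sum_{u<t}\psi(p_u).
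$$
*If all data are bought, the left side is also at least $V(S_t)/t-\varepsilon_t$.*

*Proof.* Let $\delta_t=\max_{i\in S_t}\Delta_i\le t^{-1/2}$ and $\varepsilon_t=C(t^{-4/3}+\delta_tt^{-1/2})$. Then $\delta_t$ is eventually zero, and
$$\sum_t\delta_tt^{-1/2}\le\sum_{i\notin G}\Delta_i\sum_{t\le\Delta_i^{-2}}t^{-1/2}\le2K.$$

Fix $x$. Let $N=\sum_{i\in S_t}n_{i,x}(t)$, and let $\bar N$ be the value of $N$ had everything been bought. Let $W$ be the sum of $y_i(u)-m_i(x)$ over the $N$ samples, so that $|W|\le C\xi_t\sqrt t$. All $O(\cdot)$ terms in this proof have constants of type $C$.

On $F_t$ we have $N\ge n_{1,x}(t)\ge t/C$ and $f(x)-m(x)=W/N+O(\delta_t+1/t)$. Therefore, on $F_t$,
$$
(f(x)-m(x))^2=\frac{W^2}{N^2}+O\big((1+\xi_t)\,t^{-1/2}(\delta_t+1/t)\big),\qquad
0\le\frac{W^2}{N^2}-\frac{W^2}{\bar N^2}\le\frac{C\xi_t^2(\bar N-N)}{t^2}.
$$
We have $\bar N-N\le\sum_{u<t}\sum_{i\in S_t}\mathbf 1\{i\notin A_u\}$ and $S_t\subseteq S_u$. By (7), the rightmost term has expectation at most $Ct^{-2}\sum_{u<t}\psi(p_u)$. It vanishes when all data are bought.

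Given the features, the terms of $W$ are orthogonal. Thus
$$\mathbb E[W^2\mid\text{features}]\le\bar N\big(\sigma_1^2(x)+O(\delta_t)\big),$$
with equality when all data are bought. The features determine $\bar N$, $F_t$ and $x_1(t)$. On $F_t$ we have $\bar N=(1+O(t^{-1/3}))\,t\sum_{i\in S_t}\pi^i_x$. Also $\mathbb P(x_1(t)=x,\,F_t)=\pi^1_x+O(1/t)$.

Multiply by $\mathbf 1\{x_1(t)=x\}\mathbf 1_{F_t}$, take expectations and sum over $x$. The event $F_t^c$ contributes at most its probability. □

Theorem 1 follows by taking $p_u=0$ and summing over $t$. □

## Proof of Proposition 2

(i) If $S\subseteq S_t$, then $V(S)\ge V(S_t)$. Otherwise some $i\in S$ has $t\Delta_i^2>1$. Since $V(S_t)\le|\mathcal X|$, the similarity term alone is at least $V(S_t)/t$, unless $t\Delta_i^2\le K|\mathcal X|/\beta$. For each $i$ there are at most $K|\mathcal X|/(\beta\Delta_i^2)$ such exceptional rounds. Each contributes at most $|\mathcal X|\Delta_i^2$ to $\Phi$.

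(ii) Let $\lambda_t$ be the add-one prediction at $x_1(t)$ formed from all earlier samples of $G$, bought or not. Draw the rows of $q$ independently and uniformly from the simplex. Under this mixture, $\lambda_t=\mathbb E[y_1(t)\mid\mathcal G_{t-1}]$. Put $e_t=\hat y_t-\lambda_t$ and
$$
X_t=(y_1(t)-\lambda_t)^2-(y_1(t)-\hat y_t)^2+\tfrac12e_t^2=2e_t(y_1(t)-\lambda_t)-\tfrac12e_t^2 .
$$
Hoeffding's lemma gives $\mathbb E[\exp X_t\mid\mathcal G_{t-1}]\le1$. By Ville's inequality, the nonnegative variable $\sup_{T\ge0}\sum_{t\le T}X_t$ has mean at most 1 under the mixture. By Fubini's theorem, it has finite mean for almost every fixed $q$.

Fix such a $q$, different from every $Q^i$ with $i\notin G$. Then $S_t=G$ eventually, so by Theorem 1 the regret of $(\lambda_t)$ is bounded in absolute value. Taking the expectation of $\sum_{t\le T}X_t$ at this $q$ yields
$$
R(T)\ge\frac12\sum_{t\le T}\mathbb E(\hat y_t-\lambda_t)^2-C'\qquad\text{for all }T. \tag{8}
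$$
This proves (ii). □

## Proof of Theorem 3

### Upper bound

**Lemma 9.** *Suppose the user predicts with $f_t$, and its purchases satisfy*
$$
\mathbb P\big(i\notin A_u\text{ for some }u\in[t/2,t]\big)\le Ce^{-b(t)}\qquad\text{for all }t\text{ and }i\in S_t. \tag{9}
$$
*Then the three conclusions of Theorem 5 hold.*

With all data available, (9) holds for $a=0$, which gives Theorem 3(i).

*Proof.* On $F_t$, each $i\in\hat S_t$ has $n_{i,x}(t)\ge t/C$ for all $x$. By (3) it then satisfies $\Delta_i\le C_1(\xi_t+\sqrt{\mathrm{LL}(t)})/\sqrt t$. Hence, on $F_t$,
$$
\|f_t-m\|_\infty^2\le C\Big(\frac{\xi_t^2}t+\max_{i\in\hat S_t}\Delta_i^2\Big)\le C\,\frac{\xi_t^2+\mathrm{LL}(t)}t. \tag{10}
$$
Taking $s=\log t$ in (7) proves the third conclusion.

Define the decreasing sequence
$$w_t=\mathrm{LL}(t)e^{-b(t)}=(\log(t+16))^{a-1}\,\mathrm{LL}(t)^{-2}.$$
Let $\omega_t$ be the event that $F_t$ holds, that $\xi_t^2\le\mathrm{LL}(t)$, and that all of $S_t$ was bought throughout $[t/2,t]$. Since $b\le2\,\mathrm{LL}+C$, we have $\mathbb P(\omega_t^c)\le Ce^{-b(t)}$. By (7) and (10), the event $\omega_t^c$ contributes at most $Cw_t/t$ to the expected squared error. Similarly, (9) gives $\psi(p_u)\le Cw_u$.

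On $\omega_t$, the entries of $\hat Q^i_x(t)$ have error at most $\sqrt{t\,\mathrm{LL}(t)}/n_{i,x}(t)$. Every $i\in S_t$ has $\Delta_i\le t^{-1/2}\le\sqrt{t\,\mathrm{LL}(t)}/n_{1,x}(t)$, and so passes (3). With $C_2=4C_1^2$ we obtain
$$
S_t\subseteq\hat S_t\subseteq S_t^+:=\{i:t\Delta_i^2\le C_2\,\mathrm{LL}(t)\}\quad\text{on }\omega_t.
$$
If $S_t^+=S_t$, Lemma 8 bounds the expected error on $\omega_t$. Otherwise some $i\in S_t^+$ has $\Delta_i^2>1/t$, and (10) bounds it by $C\sum_{i\in S_t^+}\Delta_i^2$. In both cases,
$$
\mathbb E(\hat y_t-m(x_1(t)))^2\le\frac{V(S_t)}t+\varepsilon_t+\frac C{t^2}\sum_{u\le t}w_u+C\sum_{i\in S_t^+}\Delta_i^2. \tag{11}
$$
On a fixed instance, $S_t^+=S_t=G$ eventually and $w_t\to0$. This proves the second conclusion.

Now sum (11) over $t\le T$. The third term gives at most $C\sum_{u\le T}w_u/u\le C(\log(T+16))^a$, because $\sum_u1/(u\log(u+16)\,\mathrm{LL}(u)^2)$ converges.

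For the last term, let $i\notin G$ belong to $S_t^+$ with $t\le T$. From $\mathrm{LL}(t)\le2\sqrt t$ we get $t\le4C_2^2\Delta_i^{-4}$. Hence $\mathrm{LL}(t)\le C\,\mathrm{LL}(\min\{T,\Delta_i^{-2}\})$. There are therefore at most $C\Delta_i^{-2}\,\mathrm{LL}(\min\{T,\Delta_i^{-2}\})$ such rounds, which proves the first conclusion. □

### Lower bound

Let $p$ and $p'$ be the label means of sources 1 and 2. Put $\nu(p)=p(1-p)$ and $L=\log\log T$, and take $T$ large. We may give the algorithm all data, and we may assume $R(T)\le L$ on every instance.

*A window in which the algorithm pools.* Let $\lambda_t$ be the add-one prediction from both sources. When $p'=p$ is uniform on $[0,1]$, it is the posterior mean of $p$. Orthogonality and Theorem 1 give
$$
\int_0^1\sum_{t\le T}\mathbb E_{p,p}(\hat y_t-\lambda_t)^2\,dp\le L+C\le2L.
$$
The interval $[\sqrt T,T]$ contains at least $\frac12\log T$ disjoint windows $(n,2n]$. By Markov's inequality, for one of them the event $\omega=\{\sum_{n<t\le2n}(\hat y_t-\lambda_t)^2\ge1\}$ satisfies $\int_0^1\mathbb P_{p,p}(\omega)\,dp\le4Le^{-L}$.

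*Pooling is harmful under a nearby alternative.* Put $\delta^2=L/(200n)$. Let $U,U'$ be independent with density $30u^2(1-u)^2$ on $[0,1]$, and set $p=(1+U)/4$. Under $\mathbb P_0$ let $p'=p$, and under $\mathbb P_1$ let $p'=p+\delta(1+U')$.

The density of $p$ is at most $7.5$, so $\mathbb P_0(\omega)\le30Le^{-L}$. On the first $2n$ rounds,
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\frac{2n(2\delta)^2}{3/16}\le\frac L4.$$
By (5), $\mathbb P_1(\omega)\le1/3$.

Also $\mathbb E_1(\lambda_t-\frac{p+p'}2)^2\le\frac1{8t}+\frac1{4t^2}$. So $\sum_{n<t\le2n}(\lambda_t-\frac{p+p'}2)^2\le1$ with probability at least $2/3$. With probability at least $1/3$, this holds and $\omega$ fails. The triangle inequality in $\mathbb R^n$ then gives
$$
\sum_{n<t\le2n}\mathbb E_1(\hat y_t-p)^2\ge\tfrac13\big(\tfrac12\delta\sqrt n-2\big)^2\ge L/2500 .
$$
The window contributes at most $1/4$ to $\Phi(T)$.

*Other rounds cannot compensate.* Let $\varphi(p,p')$ be the prior density under $\mathbb P_1$, let $\mu$ be the likelihood of the samples before round $t$, and put $\bar\nu=\mathbb E_1\nu(p)$. For $\partial=\partial_p$ or $\partial=\partial_p+\partial_{p'}$, define
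$$\Psi=\frac{\partial(\nu(p)\varphi\mu)}{\varphi\mu}=\nu(p)\,\partial\log\mu+\frac{\partial(\nu(p)\varphi)}\varphi .$$
Integration by parts gives $\mathbb E_1[(\hat y_t-p)\Psi]=\bar\nu$. By Cauchy–Schwarz, $\mathbb E_1(\hat y_t-p)^2\ge\bar\nu^2/\mathbb E_1\Psi^2$.

The two terms of $\Psi$ are orthogonal. For the two choices of $\partial$ we get, respectively,
$$
\mathbb E_1\Psi^2\le t\bar\nu+C\delta^{-2},\qquad
\mathbb E_1\Psi^2\le t\,\mathbb E_1\Big[\nu(p)+\frac{\nu(p)^2}{\nu(p')}\Big]+C\le2t\bar\nu+C(t\delta+1).
$$
Consequently
$$
\mathbb E_1(\hat y_t-p)^2\ge\max\Big\{\frac{\bar\nu}t-\frac C{\delta^2t^2},\ \ \frac{\bar\nu}{2t}-\frac{C\delta}t-\frac C{t^2}\Big\}.
$$
For $t\le1/(4\delta^2)$ we have $V(S_t)=\nu(p)/2$, and we use the second bound. For larger $t$ we have $V(S_t)\le\nu(p)$, and we use the first. The error terms sum to at most $C$. The prior average of $R(T)$ is thus at least $L/2500-C\ge L/3000$. □

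## Proof of Proposition 4

Drop the index $i$. The recursion (4) is monotone and commutes with adding constants. So $\max_xv_n(x)$ is subadditive in $n$, and $\max_xv_n(x)/n$ converges. For the same reason, $\|v_{n+1}-v_n\|_\infty\le\|g\|_\infty$.

Let $x^*$ maximize $v_n$, and let $\tau$ be the time at which the chain started at $x$ hits $x^*$. Since $v_{k+1}\ge Pv_k$ and $v_0=0$, optional stopping at $\tau\wedge n$ gives
$$v_n(x)\ge\mathbb E\,v_{(n-\tau)^+}(x^*)\ge v_n(x^*)-\|g\|_\infty\,\mathbb E\tau.$$
Thus the limit does not depend on $x$. Unit delays give $I\ge\sum_x\pi_xg(x)$. For IID features all delays are equivalent, so equality holds.

For the last claim, take $\mathcal X=\{0,1\}$, $\pi=(1-\epsilon,\epsilon)$, $P=(1-\epsilon^2)\mathrm{Id}+\epsilon^2\mathbf 1\pi$ and $g=(0,\gamma)$. Use delay 1 from state 1 and a very long delay from state 0. The probed chain leaves state 1 with probability at most $\epsilon^2$, and enters it with probability arbitrarily close to $\epsilon$. So $I\ge\gamma/(1+\epsilon)$, whereas $\sum_x\pi_xg(x)=\epsilon\gamma$. □

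We record two consequences for later use. First, given $\epsilon>0$, take $n$ with $\max_xv_n(x)/n\le I+\epsilon$ and put $h=\frac1n\sum_{k=0}^{n-1}v_k$. Then
$$
P^d(g+h)\le h+v_n/n\le h+I+\epsilon\qquad\text{for all }d\ge1. \tag{12}
$$
Second, let $v_n^D$ be defined by (4) with delays at most $D$. By induction on $n$, $v_n^D\uparrow v_n$ as $D\to\infty$. For $H\ge D$ we have $\min_xv_H^H(x)\ge\lfloor H/n\rfloor\min_xv_n^D(x)$. Hence
$$
\liminf_{H\to\infty}\ \min_xv_H^H(x)/H\ge I. \tag{13}
$$

## Proof of Theorem 5

By Lemma 9 it suffices to verify (9). Let $i\in S_t$, and define
$$
M(u)=\prod_{\text{probes }(x,y)\text{ before }u}\frac{(k_{x,y}+1)/(k_x+|\mathcal Y|)}{Q^i_{x,y}} .
$$
Whether a round is a probe is decided from the past. So $M$ is a nonnegative supermartingale started at 1.

If $i$ is not bought in some round of $[t/2,t]$, then some $u\in[t/4,t]$ has
$$Z_i(u)\ge b(2u)\ge b(t/2)\ge b(t)-C.$$
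By (6), outside an event of probability $Ce^{-t^{1/3}/C}$, the estimate $\hat Q^1(u)$ is within $u^{-1/3}$ of $Q^1$ for all $u\ge t/4$. For $u\le t$ we also have $\Delta_i\le t^{-1/2}\le u^{-1/3}$. Together these give $\hat Q^1(u)+2u^{-1/3}\ge Q^i$ entrywise, so $Z_i(u)\le\log M(u)$. Ville's inequality now gives (9). □

For the note on $\mathcal F$, let $\tilde f$ be the projection and let $\|\cdot\|$ be the $L^2(\pi^1)$ norm. On $F_t$ we have $n_{1,x}(t)/(t\pi^1_x)\in[2/3,4/3]$, so $\|\tilde f-f_t\|\le\sqrt2\|f-f_t\|$ for every $f\in\mathcal F$. The triangle inequality gives $\|\tilde f-m\|^2\le4\|f-m\|^2+12\|f_t-m\|^2$, which implies the claim.

## Proof of Theorem 6

Fix $i\notin G$ and finite numbers $0<\iota'<\iota<I_i$. For $\epsilon>0$, put
$$
\Gamma_j=\sum_{\text{probes }(x,y)\text{ of block }j}\log\frac{Q^i_{x,y}}{Q^1_{x,y}+\epsilon},\qquad
g^\epsilon(x)=\sum_yQ^i_{x,y}\log\frac{Q^i_{x,y}}{Q^1_{x,y}+\epsilon}.
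$$
Then $|\Gamma_j|\le C'\ell_j$ almost surely, and $g^\epsilon\uparrow g_i$ as $\epsilon\downarrow0$. By Jensen's inequality, $g^\epsilon\ge-1$ when $\epsilon\le1/|\mathcal Y|$.

### Evidence gained in one block

**Lemma 10.** *There are $\epsilon>0$ and $j_0$ such that, whenever a block $j\ge j_0$ starts in round $u$, we have $\mathbb E[\Gamma_j\mid\mathcal H_{u-1}]\ge\iota\ell_j$.*

*Proof.* The conditional mean of $\Gamma_j$ equals that of the sum of $g^\epsilon$ over the probed features. Write $H=H_j$. All $o(\cdot)$ terms below refer to $j\to\infty$ and are uniform in the past.

By (6), with conditional probability $1-o(1)$, the block's three estimates are within $j^{-1/3}$ of the truth. We work on this event. There $\tilde g(x)\to g_i(x)$ in $[0,\infty]$. Indeed, add-one estimates are at least $1/(j+|\mathcal Y|)$, so a label with $Q^i_{x,y}=0$ contributes at most $j^{-1/3}\log(j+|\mathcal Y|)$ in absolute value. The other terms converge by continuity.

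A plan spans at most $H^2$ rounds. Over that span, the chains $P^i$ and $\tilde P$ can be coupled with failure probability at most $|\mathcal X|H^2j^{-1/3}=o(1)$. So, under the true chain and from any start, the chosen plan is within $o(H\max\tilde g)$ of optimal for the reward $\tilde g$.

*Case 1: $g_i$ is finite.* By (13), the plan's expected $g^\epsilon$-reward is at least $H(I_i-\|g_i-g^\epsilon\|_\infty-o(1))$.

*Case 2: $\mathcal X_\infty=\{x:g_i(x)=\infty\}$ is nonempty.* Put $\pi_*=\min_x\pi^i_x$. Unit delays earn $\tilde g$-reward at least $H(\pi_*-o(1))\max\tilde g$, and hence so does the chosen plan. Outside $\mathcal X_\infty$ we have $\tilde g=o(\max\tilde g)$. So the plan makes at least $H(\pi_*-o(1))$ probes in $\mathcal X_\infty$ in expectation. For small $\epsilon$, its expected $g^\epsilon$-reward is then at least $H(\pi_*\min_{\mathcal X_\infty}g^\epsilon-1-o(1))$.

In both cases, a small fixed $\epsilon$ makes the reward per probe exceed $\iota$ by a fixed margin for large $j$. By the strong Markov property, this holds for each of the $j$ runs. The first $j$ probes and the event of bad estimates change the total by $o(\ell_j)$. □

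### The number of blocks

Let $J(T)$ be the number of blocks started by round $T$, and put $B_J=\sum_{j\le J}\ell_j$. Note that $\ell_{J+1}\le CB_J/J$. We claim that, for all large $J$ and all $T$ with $\iota'B_J\ge b(2T)$,
$$
\mathbb P(J(T)>J)\le C'e^{-J^{1/3}/C'}. \tag{14}
$$

Consider $k$ probes with feature $x$ and label counts $(k_y)$. The product of their add-one probabilities is
$$
\binom{k+|\mathcal Y|-1}{|\mathcal Y|-1}^{-1}\frac{\prod_yk_y!}{k!}\ \ge\ (k+1)^{-|\mathcal Y|}\prod_y(Q^i_{x,y})^{k_y}.
$$
By (6), outside an event of probability $Ce^{-J^{1/3}/C}$, we have $\hat Q^1(u)+2u^{-1/3}\le Q^1+\epsilon$ for all $u>J$. If this holds and block $J+1$ starts in a round $u\le T$, then $u>J$ and
$$
\sum_{j\le J}\Gamma_j-|\mathcal X||\mathcal Y|\log(B_J+1)\le Z_i(u)<b(2u)\le\iota'B_J .
$$

Set $\Gamma_j=\iota\ell_j$ for blocks that never start, and condition each $\Gamma_j$ on the history at the start of its block. By Lemma 10, these conditional means sum to at least $\iota B_J-C'$. For large $J$, the last display therefore requires a martingale deviation of at least $(\iota-\iota')B_J/2$. Since $\sum_{j\le J}\ell_j^2\le CB_J^2/J$, Azuma–Hoeffding bounds its probability by $e^{-J/C'}$. This proves (14).

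### Counting purchases

Let $J_T$ be the least $J$ with $\iota'B_J\ge b(2T)$. By (14), the expected number of probes by round $T$ is at most
$$
B_{J_T}+\sum_{J\ge J_T}\ell_{J+1}\,\mathbb P(J(T)>J)=(1+o(1))\frac{b(2T)}{\iota'}.
$$

Every other purchase occurs in a round $t$ in which $i$ is not suspended. In that case no test succeeded during $[t/2,t]$, so every round of this interval belongs to a block. Block $j$ lasts at most $j+jH_j^2\le5j^2$ rounds, and hence $J(t)\ge(t/10)^{1/3}$. By (14), this has probability at most $C'e^{-t^{1/9}/C'}$ for large $t$. These probabilities are summable.

Thus $\mathbb EN_i(T)\le(1-a+o(1))\log\log T/\iota'$. Let $\iota'\uparrow I_i$. □

## Proof of Theorem 7

Fix $i\notin G$. Let $\mathbb P$ denote the given instance. Let $\mathbb P'$ denote the instance in which $Q^i$ is replaced by $q$, and let $R'$ be the regret there. For almost every $q$, all entries of $q$ are positive, $q$ differs from every $Q^j$ with $j\notin G$, and (8) holds under $\mathbb P'$ for the crowd $G\cup\{i\}$. Fix such a $q$, and put
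$$\omega=\{N_i(T)\le T^{1/4}\}.$$

We use one observation repeatedly. Given the seed, the event that the user has seen a specified feasible history only prescribes the values of the samples at specified sources and rounds. Conditioning on that history is therefore conditioning on those values.

### Small regret forces purchases from a similar source

Work under $\mathbb P'$. Condition on the seed, all features and the labels received before round $t$. This fixes $\hat y_t$. By the observation above, the unbought labels remain independent with their original laws.

The prediction $\lambda_t$ in (8) is affine in these labels. Each earlier unbought label of source $i$ with feature $x_1(t)$ has coefficient at least $1/(Kt+|\mathcal Y|)$, and variance at least $\min_x\sigma_1^2(x)>0$. If $D_t$ is the number of such labels, then
$$\mathbb E'(\hat y_t-\lambda_t)^2\ge\frac{\mathbb E'D_t}{C't^2}.$$

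For large $T$ and $t\in[\sqrt T,T]$, we have $D_t\ge t/C$ on $\omega\cap F_t$. Summing over these $t$ and using (8) gives
$$
R'(T)\ge\mathbb P'(\omega)\frac{\log T}{C'}-C'.
$$
The hypothesis on the regret now implies
$$
\log\frac1{\mathbb P'(\omega)}\ge(1-a-o(1))\log\log T. \tag{15}
$$

### Bounding the information bought

The two instances differ only in the labels of source $i$. So the divergence between the laws of the seed and the user's history through round $T$ is
$$
\mathrm{KL}_T=\mathbb E\sum_{t\le T}\mathbf 1\{i\in A_t\}\,g_i(x_i(t)).
$$

After the first purchase from $i$, let $\chi_t$ be the last feature of $i$ observed by the end of round $t$. Suppose $\chi_{t-1}$ was observed in round $t-d$. By the observation above, the independence of the sources and the Markov property, the law of $x_i(t)$ given the user's past is row $\chi_{t-1}$ of $(P^i)^d$. That past also determines $A_t$. With $h$ from (12), we get
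$$
\mathbb E\big[\mathbf 1\{i\in A_t\}g_i(x_i(t))+h(\chi_t)-h(\chi_{t-1})\,\big|\,\text{user's past}\big]\le(I_i+\epsilon)\mathbf 1\{i\in A_t\}.
$$
Sum over the rounds after the first purchase. The terms in $h$ telescope, and the first purchase contributes at most $\|g_i\|_\infty$. Hence
$$
\mathrm{KL}_T\le(I_i+\epsilon)\,\mathbb EN_i(T)+C'. \tag{16}
$$

### Combining the bounds

For those $T$ with $\mathbb EN_i(T)\ge T^{1/8}$ there is nothing to prove. For the others, Markov's inequality gives $\mathbb P(\omega)\ge1-T^{-1/8}$. Then (5), (15) and (16) yield
$$
(I_i+\epsilon)\,\mathbb EN_i(T)+C'\ge(1-a-o(1))\log\log T .
$$
Let $T\to\infty$ and then $\epsilon\downarrow0$. □
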